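# Lower bounds for large-neighborhood infeasible predictor-corrector algorithms for Cartesian $P_*(\kappa)$-horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadi, Mansouri, Darvay, Zangiabadi and Mahdavi-Amiri gave an infeasible predictor-corrector algorithm for Cartesian $P_*(\kappa)$-horizontal linear complementarity problems. For the Nesterov–Todd direction, their analysis yields $O(K^3r^{3/2}\Psi^2\log\varepsilon^{-1})$ iterations. Here $K=1+4\kappa$, $r$ is the rank, and $\Psi\ge1$ bounds the size of the solutions relative to the starting point. We show that, for the ratio of corrector step sizes used in that analysis, none of the exponents $3$, $3/2$ and $2$ can be lowered. For fixed small $\delta>0$, large $r$ and $(r\Psi)^\delta\le K\le\exp\sqrt r$, we construct a problem over the nonnegative orthant on which a fixed reduction of the gap takes $\Omega(K^3r^{3/2}\Psi^2/(Kr\Psi)^\delta)$ iterations. With arbitrary step sizes, it still takes $K^{3/2}r\Psi/(Kr\Psi)^{\delta/2}$ steps. Thus no choice of step sizes gives this algorithm the square-root dependence on $\kappa$ recently obtained for feasible methods, or even a linear one.

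**Keywords:** horizontal linear complementarity problem, infeasible interior-point method, large neighborhood, handicap, lower bound.

## 1 Introduction

Iteration bounds of interior-point methods (IPMs) for $P_*(\kappa)$ linear complementarity problems are polynomial in the rank $r$ and in $K:=1+4\kappa$. Their degree depends on how the method is started. From a well-centered feasible point, Kojima et al. [1] reduce the gap by a constant factor in $O(K\sqrt r)$ iterations. Ma, Végh and Vladu [2] recently improved this to $O(\min\{K\sqrt r,\sqrt K\,r^{9/8}\})$. An infeasible IPM (IIPM) starts from a multiple of the identity and shrinks the residual of the linear equations along its initial direction. For such methods, Potra and Sheng [3] obtained a bound of order $K^2r$, times the usual logarithm, when the starting point dominates a solution. The recent unified analysis of Lee and Yun [4] gives the same order.

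Asadi et al. [5] proposed a large-neighborhood IIPM for horizontal problems over a Cartesian product of symmetric cones. Following Ai and Zhang [6], they split the Newton direction into two parts with step sizes $\alpha_1$ and $\alpha_2$. They analyze the corrector with
$$\alpha_1=\alpha_2\sqrt{\beta\tau/r},\tag{1}$$
where $\beta,\tau$ are the neighborhood parameters. Their Theorem 6.1 gives $O(K^3r^{3/2}\sqrt l\log\varepsilon^{-1})$ iterations, where $l=1$ for the Nesterov–Todd direction. The hidden constant is of order $\Psi^2$, where $\Psi\ge1$ bounds the size of the solutions relative to the starting point. Since the proof chains several worst-case estimates, one might expect the exponents to be far too large.

The familiar lower bounds do not decide this. Those of Todd and Ye [7], Deza et al. [8] and Allamigeon et al. [9] concern linear programming, where $\kappa=0$. We know of no published lower bound for IIPMs with freely chosen step sizes that is superlinear in $\kappa$.

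We prove that all three exponents are correct. Put $\Lambda=Kr\Psi$, fix a small $\delta>0$, and let $r$ be large and $(r\Psi)^\delta\le K\le\exp\sqrt r$. On a single problem, the directions and the neighborhood of [5] need the following numbers of steps to reduce the gap by a constant factor.

| Step sizes | Lower bound |
|---|---|
| arbitrary | $K^{3/2}\,r\,\Psi\,\Lambda^{-\delta/2}$ |
| ratio (1) in the corrector | $\Omega(K^{3}r^{3/2}\Psi^2\Lambda^{-\delta})$ |
| $\alpha_1=\alpha_2$ (damped Newton steps) | $\Omega(K^{3}r^{2}\Psi^2\Lambda^{-\delta})$ |

The exponent $3/2$ of $K$ persists for arbitrary directions and for polynomial arcs of bounded degree, as long as the residual keeps its direction and the trajectory stays in a wide neighborhood without exceeding the initial gap. Our results do not cover methods that embed the problem in a larger one with a known feasible point.

The example iterates a tent map, in the tradition of Klee and Minty [10] and Murty [11]. It uses repeated constraints to weight the barrier, as in [8], and it counts oscillations of the trajectory, as in [9]. The new difficulty is to keep $\kappa$ small. We group the folds of the tent map into levels and weaken the dual feedback between levels. In a simple chain of levels, the resulting losses in $\kappa$ would multiply. We therefore copy each level and join it directly to all later levels. These extra links cancel along the trajectory, but they ensure that the loss is paid only once.

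Section 2 proves two auxiliary inequalities. Section 3 describes the algorithms and the example. Section 4 verifies the $P_*(\kappa)$ property, and Section 5 shows that trajectories oscillate. Section 6 derives the lower bounds, and Section 7 concludes.

## 2 Two Auxiliary Inequalities

We write $[t]_+=\max\{t,0\}$ and $[t]_-=\min\{t,0\}$. These operations, and products of vectors, are taken componentwise. The all-ones vector is $e$. The first lemma will be applied to a chain of $d$ folds.

**Lemma 2.1.** *Let $o_0,\dots,o_d$ and $\psi_0,\dots,\psi_d$ be real. For $1\le j\le d$, let $f_j=Ro_j+t_j$, where $R\ge0$ and $\sum_j|t_j|\le\Phi$. Put*
$$q_j=(o_j+o_{j-1})(f_j+\psi_j-\psi_{j-1}),\qquad q'_j=(o_j-o_{j-1})(f_j+\psi_j+\psi_{j-1}),$$
*and $P=\sum_j([q_j]_++[q'_j]_+)$. Then*
$$o_d\psi_d\le2P+\Phi|o_d|+2|o_0\psi_d|,\tag{2}$$
$$-o_0\psi_0\le2P+\Phi|o_0|+|o_0\psi_d|.\tag{3}$$

*Proof.* Changing the signs of all of $o_j,\psi_j,t_j$ for one index $j$ only permutes the numbers $q_i,q_i'$. So we may assume that every $o_j\ge0$, and then $f_j\ge-|t_j|$.

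Inequality (2) is trivial if $o_d\le2o_0$. Otherwise, let $k<d$ be the largest index with $o_k\le o_d/2$. For $j>k$ we have $o_j+o_{j-1}\ge o_d/2$, so
$$\psi_{j-1}\ge f_j+\psi_j-2[q_j]_+/o_d .$$
Hence, for $j>k$, both $\psi_{j-1}$ and $f_j+\psi_j$ are at least
$$\lambda:=\psi_d-\Phi-2\sum_i[q_i]_+/o_d.$$
If $\lambda>0$, then $[q'_j]_+\ge2\lambda(o_j-o_{j-1})$ for $j>k$. Summing gives $\lambda o_d\le\sum_j[q'_j]_+$, which is also true for $\lambda\le0$. This proves (2).

For (3), assume $o_0>0$. Let $k$ be the smallest index with $o_k\le o_0/2$, or $k=d$ if there is none. For $1\le j\le k$ we have
$$f_j+\psi_j\le\psi_{j-1}+2[q_j]_+/o_0 .$$
Hence, for these $j$, the numbers $\psi_{j-1}$, $\psi_j$ and $f_j+\psi_j$ are at most
$$\lambda':=\psi_0+\Phi+2\sum_i[q_i]_+/o_0.$$
If $\lambda'\ge0$, then (3) follows. If $o_k>o_0/2$, then $k=d$ and $-\lambda'\le|\psi_d|$, and (3) follows again. In the remaining case, $[q'_j]_+\ge-2\lambda'(o_{j-1}-o_j)$ for $j\le k$. Summing gives $-\lambda'o_0\le\sum_j[q'_j]_+$, which proves (3). $\square$

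Next we choose the links between chains. For $h\ge1$, take disjoint sets $V_1,\dots,V_{h+1}$, called *levels*, with $|V_j|=2^{h+1-j}$. Write
$$V_{h+1}=\{\star\},\qquad V=V_1\cup\dots\cup V_h,\qquad V'=V_2\cup\dots\cup V_{h+1}.$$
We write $a\prec b$ if $a$ lies in an earlier level than $b$.

**Lemma 2.2.** *There are a matrix $E\in\mathbb R^{V'\times V}$ and a constant $C_0\ge1$, depending only on $h$, with the following properties.*

(i) *$E_{ba}=0$ unless $a\prec b$. For $b\in V_k$, the sum $\sum_{a\in V_j}E_{ba}$ equals $1$ if $j=k-1$ and $0$ if $j<k-1$.*

(ii) *The two entries $E_{\star a}$, $a\in V_h$, have opposite signs.*

(iii) *For all $o\in\mathbb R^V$ and $p\in\mathbb R^{V'}$,*
$$\Pi(o,p):=\sum_{a\prec b}|o_a||p_b|\le C_0\Big(\sum_{a\in V}[o_a(E^Tp)_a]_++\sum_{b\in V'}[-p_b(Eo)_b]_+\Big).$$

*Proof.* The matrices satisfying (i) form an affine space $\mathcal E$. On a dense open subset of $\mathcal E$, every submatrix has the largest rank that it attains on $\mathcal E$. Choose $E$ in this subset so that (ii) holds, and put
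$$\Theta(o,p)=\sum_a|o_a(E^Tp)_a|+\sum_b|p_b(Eo)_b|.$$
The terms $o_a(E^Tp)_a$ and $-p_b(Eo)_b$ sum to zero, so the expression in parentheses in (iii) equals $\Theta/2$.

We first show that $\Theta(o,p)=0$ implies $\Pi(o,p)=0$. Suppose that $\Theta=0$ and $\Pi\ne0$. Let $I$ and $J$ be the supports of $p$ and $o$. Then $E_{IJ}o_J=0$ and $p_I^TE_{IJ}=0$.

It follows that $p^TE'o=0$ for every direction $E'$ of $\mathcal E$. To see this, choose bases in which $E_{IJ}$ is an identity block of order $\rho$ bordered by zeros, and in which $o_J$ and $p_I$ are the $(\rho+1)$-st basis vectors. The leading minor of order $\rho+1$ of $(E+tE')_{IJ}$ is $t\,p^TE'o+O(t^2)$. It vanishes identically because the rank is maximal.

Let $V_j$ be the first level on which $o$ is not zero. Since $\Pi\ne0$, some $b$ in a later level has $p_b\ne0$. Take for $E'$ the matrix whose only nonzero entries are $1$ at $(b,a)$ and $-1$ at $(b,a')$, with $a,a'\in V_j$. This shows that $o$ is a nonzero constant on $V_j$. By (i), $Eo$ equals this constant on $V_{j+1}$, so $p$ vanishes on $V_{j+1}$. Also $(E^Tp)_a=0$ for all $a\in V_j$. Thus the rows $(E_{ba})_{a\in V_j}$, for $b$ in levels after $V_{j+1}$, are linearly dependent. But there are at most $|V_j|-1$ such rows, and on $\mathcal E$ they range independently over the hyperplane of vectors with sum zero. This contradicts the maximality of the rank.

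Now consider the subspaces $\{(o,Eo)\}$ and $\{(E^Tp,p)\}$. Every vector of a subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree with it in sign. Up to scaling, there are finitely many vectors of minimal support [12]. With such decompositions $o=\sum_i o^i$ and $p=\sum_k p^k$, we have
$$\Theta(o,p)=\sum_{i,k}\Theta(o^i,p^k),\qquad \Pi(o,p)\le\sum_{i,k}\Pi(o^i,p^k).$$
On pairs of minimal support with $\Pi\neq0$, the ratio $\Pi/\Theta$ takes finitely many values, all finite. This proves (iii). $\square$

A related decomposition is used by E.-Nagy and Végh [13] to bound handicaps.

## 3 The Algorithms and the Example

We work with the cone $\mathbb R^r_+$, viewed as a product of $r$ half-lines. The problem is to find $z=(x,s)$ with
$$\mathcal Mx+\mathcal Ns=\mathbf b,\qquad xs=0,\qquad x,s\ge0,\tag{4}$$
where $\mathcal M,\mathcal N\in\mathbb R^{r\times r}$. It has the Cartesian $P_*(\kappa)$ property if
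$$\mathcal Mu+\mathcal Nv=0\quad\Longrightarrow\quad \sum_iu_iv_i\ge-4\kappa\sum_i[u_iv_i]_+ .$$

We call (4) *$\Psi$-admissible* if it satisfies the following three conditions:

- It has a strictly feasible point.
- It is solvable, and all entries of its solutions are at most $\Psi$.
- All entries of the least-norm solution of its linear equations have absolute value less than $1$.

Such a problem meets the assumptions of [5] for the starting point $z^0=(e,e)$. A point has *infeasibility* $\phi$ if its residual $\mathcal Mx+\mathcal Ns-\mathbf b$ is $\phi$ times that of $z^0$.

### 3.1 The steps and the large neighborhood

On the orthant, all scalings in the commutative class give the same direction. Put $\mu=x^Ts/r$. A step $(\Delta x,\Delta s)$ of [5] multiplies $\phi$ by $1-\alpha_1$ and satisfies
$$s\Delta x+x\Delta s=\alpha_1[\sigma\mu e-xs]_-+\alpha_2[\sigma\mu e-xs]_+,\qquad \alpha_1,\alpha_2,\sigma\in[0,1].\tag{5}$$
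The predictor has $\sigma=0$ and the corrector has $\sigma=\tau$. The gap decreases, and all iterates lie in $N(\tau,2\beta)$, where
$$N(\tau,\beta)=\{(x,s)>0:\ \|[\tau\mu e-xs]_+\|_2\le\beta\tau\mu\}.$$
We prove the lower bound for a wider class of sequences.

**Definition 3.1.** Let $0<\gamma\le1/2$. A *$\gamma$-run* is a sequence of positive points $z^0=(e,e),z^1,\dots$ with infeasibilities $1=\phi_0\ge\phi_1\ge\dots\ge0$ and *centering weights* $\chi_k\in[0,1]$, such that
$$x^ks^k\ge\gamma\phi_ke,\qquad s^k(x^{k+1}-x^k)+x^k(s^{k+1}-s^k)\le\chi_k[\gamma^{-1}e-x^ks^k]_+ .\tag{6}$$

### 3.2 Constructing the example

Fix $\delta,\gamma\in(0,1/2]$ and suppose that
$$\Psi\ge1,\qquad (r\Psi)^\delta\le K\le\exp\sqrt r.\tag{7}$$
From now on, $C$ and the constants in $O(\cdot)$ depend only on $\delta$ and $\gamma$, and $r$ is sufficiently large in terms of these two numbers.

Let $h=\lceil50/\delta\rceil$ and take $E,C_0$ from Lemma 2.2. Put
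$$|E|=\sum_{b,a}|E_{ba}|\ge1,\qquad \eta=\frac1{6C_0|E|^2},\qquad\varepsilon_0=\frac\gamma{32},\qquad\Lambda=Kr\Psi .$$
Choose the integer $d$, and then the integer $D$, as large as possible subject to
$$B:=2^d,\qquad B^{h+17}\le\Lambda,\qquad 4^DB^{13}\le K.\tag{8}$$
Then $B$ tends to infinity with $r$, and $B^{25}\le\Lambda^{\delta/2}\le K$. Consequently $2\le D=O(d)$, and (7) gives $d=O(\sqrt r)$. Finally, put
$$A_k=(\eta/B)^{k-1},\quad A=A_{h+1},\quad c=B^4/A,\quad R=c/B^2,\quad Y=c/A,\quad H=2^DB.$$

We describe the points of infeasibility $\phi$ by linear equations whose constant terms are affine in $\phi$. The complementary pairs form three parts: a *network* of $n_1=2d|V|$ pairs, an *output* of $D$ pairs, and a *clock* consisting of the remaining pairs.

**The clock.** Divide the clock pairs $(\xi_i,\zeta_i)$ into groups $I_0,I_1,I_2$, each of size at least $r/4$. Let $\bar\xi_k$ be the mean of $\xi_i$ over $I_k$. On $I_0$ we impose $\xi_i=\zeta_i$, with starting values $(1,1)$. The clock acts on the network through a single number $g$.

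If $\Psi<B^2$, we treat $I_1$ and $I_2$ like $I_0$ and put $g=\bar\xi_0-\phi$.

If $\Psi\ge B^2$, put $\lambda=\sqrt{\Psi/8}$, $\lambda_1=2\lambda$ and $\lambda_2=8\lambda$. For $i\in I_k$, $k=1,2$, we take the starting values $(\lambda_k,1/\lambda_k)$, and we set
$$\xi_i-\zeta_i=\phi(\lambda_k-1/\lambda_k)-(1-\phi)\lambda,$$
$$g=\frac{(1+\lambda_1^{-4})(\bar\xi_1-\phi\lambda_1)-(1+\lambda_2^{-4})(\bar\xi_2-\phi\lambda_2)}{\lambda}.$$

**The network.** For $a\in V_k$, $k\le h$, and $1\le j\le d$, put $\theta_{aj}=2^{-j}A_k$ and introduce two pairs $(x^\pm_{aj},s^\pm_{aj})$. With auxiliary variables $o_{aj}$, the equations for $x$ are
$$\begin{gathered}x^\pm_{aj}=o_{aj}\pm(o_{a,j-1}-\theta_{aj}),\\ o_{a0}=\frac{\phi}{2\varepsilon_0}\quad(a\in V_1),\qquad o_{b0}=\eta\sum_{a\in V}E_{ba}o_{ad}\quad(b\in V').\end{gathered}\tag{9}$$
We write $y=o_{\star0}$.

To define the starting values, take $\phi=1$ and set successively $o^0_{aj}=|o^0_{a,j-1}-\theta_{aj}|+n_1$. Then increase one of the two numbers $o^0_{ad}$, $a\in V_h$, until $y^0=A$. This is possible by Lemma 2.2(ii). Every $o^0_{aj}$ with $j\ge1$ is positive and $O(d^2)$, hence at most $B$. The starting values of $x^\pm_{aj}$ are at least $n_1$. We take their reciprocals as the starting values of $s^\pm_{aj}$.

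With auxiliary variables $\psi_{aj}$, the equations for $s$ are
$$\begin{gathered}s^\pm_{aj}=f_{aj}+\psi_{aj}\mp\psi_{a,j-1},\\ \psi_{ad}=\frac{\eta}{B^2}\sum_{b\in V'}E_{ba}\psi_{b0},\qquad\psi_{\star0}=Y(y-A),\\ f_{aj}=4^{d-j}cg+R\big(o_{aj}-\phi o^0_{aj}-(1-\phi)\theta_{aj}\big)+\phi f^0_{aj}.\end{gathered}\tag{10}$$
The constants $f^0_{aj}$ are chosen so that the starting values satisfy (10) at $\phi=1$. At that point $g=0$, $\psi_{\star0}=0$ and $\psi_{a,j-1}=(s^-_{aj}-s^+_{aj})/2$. So we take $f^0_{aj}=(s^+_{aj}+s^-_{aj})/2-\psi_{aj}$, evaluated there. In particular, $|f^0_{aj}|\le2$.

**The output.** Put $H_\phi=H\phi/(4\varepsilon_0)$. The pairs $(X_j,S_j)$, $1\le j\le D$, satisfy
$$O_0=H(1-y/A),\qquad X_j-S_j=O_{j-1}-2^{-j}H_\phi,\qquad O_j=X_j+S_j.\tag{11}$$
Their starting values are the positive solution of (11) with $\phi=1$, $y=A$ and $X_jS_j=1$.

For fixed $\phi$, these equations define an affine space of dimension $r$. Its free parameters are the $\xi_i$, the $o_{aj}$ and $\psi_{a,j-1}$ for $1\le j\le d$, and $O_1,\dots,O_D$. All of them can be read off from $(x,s)$. Eliminating the auxiliary variables therefore gives $r$ equations $\mathcal Mx+\mathcal Ns=\mathbf b+\phi\mathbf b'$, which the starting point satisfies with $\phi=1$.

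All starting products equal $1$. We obtain the example (4) by dividing each variable by its starting value. This makes the starting point $(e,e)$ and preserves the products $x_is_i$, the $P_*(\kappa)$ property and (6). Unless stated otherwise, we compute in the variables before this rescaling.

## 4 Analysis of the Handicap

The *homogeneous* equations are obtained by deleting all constant terms, including those containing $\phi$. They hold for the difference of two points with the same infeasibility. The next lemma is used both here and in Section 5.

**Lemma 4.1.** *Consider a solution of the homogeneous form of (9) and (10), with any real $g$. Let $Q$ be the sum of the products $x^\pm_{aj}s^\pm_{aj}$ over all network pairs, and let $P$ be the sum of their positive parts. Put $\Sigma=\sum_{a\in V}\sum_{j=1}^do_{aj}^2$. Then*
$$Yy^2\le C(B^2P+B^{12}g^2),\tag{12}$$
$$Q\ge R\Sigma-C(B^2P+B^{h+14}g^2).\tag{13}$$

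*Proof.* Put $o=(o_{ad})_{a\in V}$, $p=(\psi_{b0})_{b\in V'}$, $\Pi=\Pi(o,p)$, $\tilde\eta=\eta/B^2$ and $\Phi=B^2c|g|$. The homogeneous equations give $o_{a0}=0$ on $V_1$ and
$$o_{b0}=\eta(Eo)_b,\qquad\psi_{ad}=\tilde\eta(E^Tp)_a,\qquad p_\star=Yy .$$
Since $\eta|E|\le1$ and $\prec$ is transitive,
$$\sum_{b\in V'}|o_{b0}|\le\|o\|_1,\qquad\sum_{a\in V}|o_{a0}\psi_{ad}|\le\eta\tilde\eta|E|^2\Pi.$$

Lemma 2.1 applies to each $a\in V$, with $t_j=4^{d-j}cg$. Divide (2) by $\tilde\eta$ and (3) by $\eta$, and note that $-p_\star(Eo)_\star\le0$. Lemma 2.2(iii) then gives
$$\Pi\le C_0\Big(\tilde\eta^{-1}(4P+2\Phi\|o\|_1)+3\eta|E|^2\Pi\Big).$$
Because $3C_0\eta|E|^2=1/2$, we obtain, with $C_1=8C_0/\eta$,
$$\Pi\le C_1B^2(P+\Phi\|o\|_1).\tag{14}$$

To prove (12), suppose first that $|p_\star|\le2C_1B^2\Phi$. Then
$$Yy^2=p_\star^2/Y\le CB^8cA\,g^2=CB^{12}g^2.$$
Otherwise $\Pi\ge|p_\star|\|o\|_1\ge2C_1B^2\Phi\|o\|_1$, and (14) gives $\Pi\le2C_1B^2P$. Now (12) follows from $Yy^2=p_\star y\le|p_\star|\|o\|_1\le\Pi$.

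To prove (13), observe that the products telescope along each chain:
$$\begin{aligned}Q&=2\sum_{a,j}o_{aj}f_{aj}+2\sum_{a\in V}(o_{ad}\psi_{ad}-o_{a0}\psi_{a0})\\&=2\sum_{a,j}o_{aj}f_{aj}+2(\tilde\eta-\eta)p^TEo+2Yy^2\\&\ge2R\Sigma-C\Phi\sqrt\Sigma-2\Pi .\end{aligned}$$
Using (14) and $\|o\|_1\le C\sqrt\Sigma$, we get
$$Q\ge2R\Sigma-CB^2\Phi\sqrt\Sigma-CB^2P\ge R\Sigma-CB^4\Phi^2/R-CB^2P.$$
Finally, $B^4\Phi^2/R=B^{10}cg^2=\eta^{-h}B^{h+14}g^2$. $\square$

**Lemma 4.2.** *The example has the Cartesian $P_*(\kappa)$ property with $1+4\kappa=K$.*

*Proof.* Take a solution of all the homogeneous equations. Let $Q_{\rm all}$ be the sum of its $r$ products and $P_{\rm all}$ the sum of their positive parts. The clock products are the squares $\xi_i^2$. In both cases of the definition of $g$, the Cauchy–Schwarz inequality gives
$$g^2\le CB^2P_{\rm all}/(r\Psi).$$
The output products are $(O_j^2-O_{j-1}^2)/4$. Since $YA^2=B^4$, their sum is at least
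$$-O_0^2/4=-4^{D-1}B^{-2}\,Yy^2 .$$
By Lemma 4.1 and (8),
$$Q_{\rm all}\ge-C\Big(\frac{B^{h+16}}{r\Psi}+4^DB^{12}\Big)P_{\rm all}\ge-\frac{CK}{B}P_{\rm all}\ge-(K-1)P_{\rm all}.\qquad\square$$

**Lemma 4.3.** *The example is $\Psi$-admissible and has a unique solution.*

*Proof.* Throughout the proof, $\phi=0$. Give the clock pairs the values $(0,0)$, except for the values $(0,\lambda)$ on $I_1\cup I_2$ when $\Psi\ge B^2$. Then $g=0$. Take $o_{aj}=\theta_{aj}$ for $j\ge1$ and $\psi=0$, and let all output variables be zero. Lemma 2.2(i) gives $o_{b0}=A_k$ for $b\in V_k$, $k\ge2$. Hence $y=A$, $0\le x^\pm_{aj}\le1$ and $s^\pm_{aj}=0$. This is a solution $z^*$.

After rescaling, the clock entries of $z^*$ are at most $\Psi$, since $\lambda\lambda_2=\Psi$. Its other entries have sum of squares at most $1/n_1<1/4$.

If $z$ is any solution, all products of $z-z^*$ are nonpositive. So the two clocks agree, and (13) shows that the $o_{aj}$ agree. Thus $z$ has $f=0$ and $\psi_{\star0}=0$. Nonnegativity of $s^\pm_{aj}$ gives $|\psi_{a,j-1}|\le\psi_{aj}$, and backward induction through the levels gives $\psi=0$. Complementarity in (11) makes the output zero. Hence $z=z^*$.

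For strict feasibility, choose successively $o_{aj}>|o_{a,j-1}-\theta_{aj}|$ and positive output pairs. Set $\psi_{a,j-1}=0$ for $a\in V$ and $1\le j\le d$. Positive clock pairs can make $g$ arbitrarily large, and then every $s^\pm_{aj}$ is positive.

It remains to bound the least-norm solution in the rescaled variables. Each clock pair is confined to a line. Let $\tilde z$ consist of the points of these lines nearest to the origin. They are zero, except for
$$-\lambda(\lambda_k,-\lambda_k^{-1})/(\lambda_k^2+\lambda_k^{-2})$$
on $I_k$, $k=1,2$, when $\Psi\ge B^2$. All entries of $\tilde z$ have absolute value at most $1/2$. Before rescaling, the exceptional pairs have $\xi_i=-\lambda/(1+\lambda_k^{-4})$, so $g=0$ at $\tilde z$. Replacing the clock of $z^*$ by $\tilde z$ therefore preserves the linear equations. Every solution $z$ of these equations satisfies
$$\|z\|^2=\|\tilde z\|^2+\|z_{\rm clock}-\tilde z\|^2+\|z_{\rm rest}\|^2.$$
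For the least-norm solution, the last two terms thus sum to less than $1/4$. So its entries have absolute value less than $1$. $\square$

**Remark 4.1.** The homogeneous clock products are nonnegative, so the whole clock may be declared a single Cartesian block without changing $\kappa$. The example then has only $O(\log K)$ blocks.

## 5 Analysis of the Trajectories

Let $T(t)=|2t-1|$, and let $T^k$ be its $k$-th iterate. For $k\ge1$ and integers $0\le i\le2^k$, the value $T^k(i/2^k)$ is $1$ if $i$ is even and $0$ if $i$ is odd.

Call a positive point of infeasibility $\phi\in[\varepsilon_0,2\varepsilon_0]$ *regular* if all its products are at most $B$ and $\xi_i\ge\sqrt{\gamma\phi}$ for all $i\in I_0$.

**Lemma 5.1.** *Every regular point satisfies*
$$\big|y/A-T^{hd}(\phi/(2\varepsilon_0))\big|\le1/8 .$$

*Proof.* We first show that $g\ge\varepsilon_0$. If $\Psi<B^2$, then $g\ge\sqrt{\gamma\phi}-\phi\ge3\phi$. If $\Psi\ge B^2$, then $\phi\le1/32$ gives $\zeta_i\ge\lambda/2$ on $I_2$, and hence $\xi_i\le2B/\lambda$ there. Therefore
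$$g\ge4\phi-4B/\lambda^2\ge4\varepsilon_0-32/B\ge\varepsilon_0 .$$

Next we build a nonnegative, exactly complementary solution of (9) and (10) with the same $\phi$ and $g$. Its variables carry a hat. With $t=\phi/(2\varepsilon_0)$, set
$$\hat o_{aj}=2^{-j}A_k\,T^{(k-1)d+j}(t)\qquad(a\in V_k,\ k\le h,\ 0\le j\le d).$$
By Lemma 2.2(i), these values satisfy (9), with $\hat y=A\,T^{hd}(t)$. Also $\hat o_{aj}=|\hat o_{a,j-1}-\theta_{aj}|$, so $\hat x\ge0$.

Put $F=cg\ge c\varepsilon_0$. Then
$$|\hat f_{aj}-4^{d-j}F|\le c/B+2\le F/2,\qquad|\hat\psi_{\star0}|\le c\le B^2F/2 .$$
We define $\hat\psi$ backward through the levels, maintaining $|\hat\psi_{aj}|\le4^{d-j}F/2$. For $j=d$, this bound follows from (10), from $\eta|E|\le1$, and from the bounds $|\hat\psi_{b0}|\le B^2F/2$ on later levels. If it holds for some $j\ge1$, then
$$0\le\hat f_{aj}+\hat\psi_{aj}\le4^{d-j+1}F/2 .$$
Set $\hat\psi_{a,j-1}=\pm(\hat f_{aj}+\hat\psi_{aj})$, with the plus sign exactly when $\hat o_{a,j-1}\ge\theta_{aj}$. This preserves the bound and gives $\hat s^\pm_{aj}\ge0$ and $\hat x^\pm_{aj}\hat s^\pm_{aj}=0$.

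The difference between the given network variables and the hatted ones solves the homogeneous equations with $g=0$. Each of its products satisfies $(x_i-\hat x_i)(s_i-\hat s_i)\le x_is_i\le B$. By (12) and $YA^2=B^4$,
$$(y-\hat y)^2/A^2\le Cn_1/B\le1/64.\qquad\square$$

**Lemma 5.2.** *Put $Z=2^{D-3}B^h$. Consider a continuous curve of positive points whose infeasibility moves continuously from $1$ to at most $\varepsilon_0$. Suppose that all its points with $\phi\in[\varepsilon_0,2\varepsilon_0]$ are regular. Then it contains $Z+1$ points, in order, at which $\log(X_D/S_D)$ alternates in sign and has absolute value at least $\log(B/64)$. Moreover,*
$$Z\ge\sqrt K\,\Lambda\,B^{-24}.\tag{15}$$

*Proof.* Take a subarc on which $\phi$ passes from $2\varepsilon_0$ to $\varepsilon_0$ without leaving this interval. On it, $H/4\le H_\phi\le H/2$. Cut the subarc where $\phi/(2\varepsilon_0)$ first reaches each of the values $i/B^h$, $B^h/2\le i\le B^h$. This gives $B^h/2$ pieces.

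By Lemma 5.1, $O_0\le H/8$ at one end of each piece and $O_0\ge7H/8$ at the other. So on each piece the ratio $O_0/H_\phi$ passes, in increasing or decreasing order, through all the values
$$t_i=i/2^{D-1},\qquad2^{D-2}\le i\le2^{D-1}.$$
We have $O_j=|X_j-S_j|+2\min\{X_j,S_j\}$ and $\min\{X_j,S_j\}\le\sqrt B$. At a point where $O_0=H_\phi t_i$, induction in (11) therefore gives
$$|O_j-2^{-j}H_\phi T^j(t_i)|\le2j\sqrt B .$$
Thus $X_D-S_D$ lies within $2D\sqrt B$ of $(-1)^i2^{-D}H_\phi$. Since $2^{-D}H_\phi\ge B/4$ and $D=O(\log B)$, we get $(-1)^i(X_D-S_D)\ge B/8$. As $X_DS_D\le B$, the larger of $X_D$ and $S_D$ is at least $B/64$ times the smaller.

Each piece contributes $2^{D-2}$ changes of sign, which gives $Z$ in total. Finally, maximality in (8) gives $B^h\ge\Lambda B^{-17}/C$ and $2^D\ge\sqrt K\,B^{-13/2}/2$. These imply (15). $\square$

## 6 Complexity Analysis

One step can produce at most one of these oscillations. A step that changes the ratio $X_D/S_D$ also causes a second-order loss in the product $X_DS_D$, which centering has to make up. These two facts give the main result.

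**Theorem 6.1.** *For all $\delta,\gamma\in(0,1/2]$ there is an $r_0$ with the following property. Let $r\ge r_0$, $\Psi\ge1$ and $(r\Psi)^\delta\le K=1+4\kappa\le\exp\sqrt r$, and put $\Lambda=Kr\Psi$. Then there is a $\Psi$-admissible Cartesian $P_*(\kappa)$ problem over $\mathbb R^r_+$ such that, in every $\gamma$-run, the first index $n$ with $\phi_n\le\gamma/32$ satisfies*
$$n\ge K^{3/2}r\Psi\,\Lambda^{-\delta/2},\qquad n\Big(1+\sum_{k=0}^{n-2}\chi_k\Big)\ge K^3r^2\Psi^2\Lambda^{-\delta}.\tag{16}$$

*Proof.* We use the example of Section 3.2, which has the required properties by Lemmas 4.2 and 4.3. Join $z^0,\dots,z^n$ by segments.

Fix one complementary pair $(x,s)$ and a step $k\le n-1$. Write $w_k=x^ks^k\ge\gamma\varepsilon_0$ and $\varrho_k=s^k\Delta x+x^k\Delta s$. For $0\le t\le1$, the arithmetic-geometric mean inequality gives
$$\sqrt{(x^k+t\Delta x)(s^k+t\Delta s)/w_k}\le1+t\varrho_k/(2w_k).$$
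If $\varrho_k\le0$, the product stays at most $w_k$ on the segment. If $\varrho_k>0$, then (6) gives $w_k+\varrho_k\le1/\gamma$, so the product is at most $1/(\gamma^2w_k)$. By induction, all products on the polygon are at most $1/(\gamma^3\varepsilon_0)\le B$.

For $i\in I_0$, the inequality $\xi_i\ge\sqrt{\gamma\phi}$ holds at the iterates by (6), and on the segments by concavity of the square root. So Lemma 5.2 applies. Since $X_D-S_D$ is affine on each segment, $n\ge Z$. The first bound in (16) follows from (15) and $B^{25}\le\Lambda^{\delta/2}$.

Now let the pair be $(X_D,S_D)$, and let $2u_k$ be the change of $\log(X_D/S_D)$ in step $k$. Then
$$\frac{X_D^{k+1}}{X_D^k}=\sqrt{\frac{w_{k+1}}{w_k}}\,\exp(u_k),\qquad\frac{S_D^{k+1}}{S_D^k}=\sqrt{\frac{w_{k+1}}{w_k}}\,\exp(-u_k).$$
Adding these equations gives $\sqrt{w_{k+1}/w_k}\,\cosh u_k=1+\varrho_k/(2w_k)$. Hence, by (6),
$$2\log\cosh u_k\le\log\frac{w_k}{w_{k+1}}+\frac{\chi_k}{\gamma^2\varepsilon_0}.$$
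Since $w_0=1$ and $w_{n-1}\ge\gamma\varepsilon_0$, summation yields
$$\sum_{k=0}^{n-2}2\log\cosh u_k\le\frac1{\gamma^2\varepsilon_0}\Big(1+\sum_{k=0}^{n-2}\chi_k\Big).\tag{17}$$

At most two of the points from Lemma 5.2 lie on the last segment. Therefore
$$\ell:=\sum_{k=0}^{n-2}|u_k|\ge(Z-2)\log(B/64)\ge Z.$$
Integrating $\tanh t\ge t/(1+t)$, $t\ge0$, gives $2\log\cosh u\ge u^2/(1+|u|)$. By the Cauchy–Schwarz inequality and $n\ge Z$, the left side of (17) is at least
$$\frac{\ell^2}{n+\ell}\ge\frac{Z^2}{n+Z}\ge\frac{Z^2}{2n}.$$
Thus the left side of the second inequality in (16) is at least
$$\gamma^2\varepsilon_0Z^2/2\ge K\Lambda^2B^{-49}\ge K\Lambda^{2-\delta}.\qquad\square$$

We now specialize the theorem to the steps of [5].

**Corollary 6.1.** *Fix $\tau\in(0,1)$, $\beta\in(0,1/2)$ and $\delta\in(0,1/2]$. Take the problem of Theorem 6.1 with $\gamma=(1-2\beta)\tau/4$. Consider any sequence of steps (5) from $(e,e)$ whose iterates lie in $N(\tau,2\beta)$ and have $\mu\le1$. The number of steps needed to reach $\mu\le\gamma/128$ is*

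(i) *at least $K^{3/2}r\Psi\Lambda^{-\delta/2}$ in all cases;*

(ii) *$\Omega(K^3r^{3/2}\Psi^2\Lambda^{-\delta})$ if every step has $\sigma=0$ or $\alpha_1\ge\alpha_2\sqrt{\beta\tau/r}$;*

(iii) *$\Omega(K^3r^2\Psi^2\Lambda^{-\delta})$ if every step has $\alpha_1=\alpha_2$.*

*The implied constants depend only on $\tau$ and $\beta$.*

*Proof.* For $i\in I_0$, equation (5) gives $2\xi_i\Delta\xi_i\ge-\alpha_1\xi_i^2$. Since $(1-\alpha_1/2)^2\ge1-\alpha_1$, induction shows that $\xi_i^2\ge\phi$ at every iterate. Hence $\mu\ge\phi/4$, and
$$xs\ge(1-2\beta)\tau\mu e\ge\gamma\phi e .$$
The right side of (5) is at most $\sigma\alpha_2[\gamma^{-1}e-xs]_+$. So the sequence is a $\gamma$-run with $\chi_k=\sigma\alpha_2$, and $\mu\le\gamma/128$ forces $\phi\le\varepsilon_0$. This proves (i).

Since $\phi_{n-1}>\varepsilon_0$, the values of $\alpha_1$ in steps $0,\dots,n-2$ sum to at most $\log(1/\varepsilon_0)$. So the sum in (16) is at most $\sqrt{r/(\beta\tau)}\log(1/\varepsilon_0)$ in case (ii), and at most $\log(1/\varepsilon_0)$ in case (iii). $\square$

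**Corollary 6.2.** *Suppose that a method as in Corollary 6.1(ii) reaches $\mu\le\varepsilon$ within $O(K^{a_1}r^{a_2}\Psi^{a_3}\log\varepsilon^{-1})$ steps on all $\Psi$-admissible Cartesian $P_*(\kappa)$ problems. Then $a_1\ge3$, $a_2\ge3/2$ and $a_3\ge2$.*

*Proof.* Fix $\varepsilon=\gamma/128$. For $a_1$, take $\Psi=1$ and $K=\exp\sqrt r$. For $a_2$, take $\Psi=1$ and $K=r^\delta$. For $a_3$, take $K=\exp\sqrt r$ and $\Psi=K^{1/\delta}/r$. In each case let $r\to\infty$ and then $\delta\to0$. $\square$

**Remark 6.1.** The corrector analysis in [5] starts from $N(\tau,\beta)$, whereas a predictor may end in $N(\tau,2\beta)$. This does not affect our comparison. The bound $O(K^3r^{3/2}\Psi^2\log\varepsilon^{-1})$ is already delivered by corrector steps alone [5, Lemmas 4.8, 4.13 and 4.14]. Corollary 6.1 covers every way of interleaving the two kinds of steps.

### 6.1 Arbitrary directions and higher-order arcs

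For the exponent of $K$, no condition on the search directions is needed beyond keeping the direction of the residual.

**Corollary 6.3.** *Fix $\delta,\gamma\in(0,1/2]$, and let $K$ be sufficiently large. There is a $1$-admissible $P_*(\kappa)$ problem of dimension $r=\lceil\log^2K\rceil$ with the following property. Let a continuous curve of positive points lead from $(e,e)$ to infeasibility at most $\gamma/32$. Suppose that each of its points has an infeasibility $\phi$ and satisfies $xs\ge\gamma\phi e$ and $x^Ts\le r$. If the curve consists of polynomial arcs of degree at most $k$, then it has at least $K^{3/2-\delta}/(k+1)$ arcs.*

*Proof.* Take the example with $\Psi=1$. Here $r\le B$, so Lemma 5.2 applies. One arc contains at most $k+1$ of the points at which $X_D-S_D$ alternates in sign. By (15), $Z\ge K^{3/2-\delta}$. $\square$

In this dimension, the feasible method of [2] reduces the gap by a constant factor in $O(\sqrt K\log^{9/4}K)$ iterations.

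**Remark 6.2.** The first bound in (16) is optimal for $\gamma$-runs, apart from a constant and the factor $\Lambda^{-\delta/2}$. Consider any $\Psi$-admissible $P_*(\kappa)$ problem over the orthant, with a solution $z^*$. For $0<\phi\le1$, the point $\phi z^0+(1-\phi)z^*$ is positive and has infeasibility $\phi$. Hence there is a unique positive point of infeasibility $\phi$ with $xs=\phi e$ [5, Section 3.1]. Its derivative with respect to $-\log\phi$ is the predictor direction. By [5, Section 5], this derivative satisfies $\|(\dot x/x,\dot s/s)\|_2=O(K^{3/2}r\Psi)$.

We can therefore reach $\phi=\varepsilon$ through $O(K^{3/2}r\Psi\log\varepsilon^{-1})$ of these points, changing each variable by at most half its value in each step. Then
$$s_i\Delta x_i+x_i\Delta s_i=\Delta\phi-\Delta x_i\Delta s_i\le1,$$
so (6) holds with $\chi_k=1$. This proves the existence of a short run, but it does not compute one.

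## 7 Conclusion

With the step-size ratio (1), the exponents $3$, $3/2$ and $2$ of $K$, $r$ and $\Psi$ in the infeasible bound of [5] cannot be lowered, even on the orthant. With arbitrary step sizes, they cannot go below $3/2$, $1$ and $1$.

The construction needs $K\ge(r\Psi)^\delta$, so it says nothing about bounded $\kappa$. It works at a fixed accuracy and with $l=1$, so it does not address the factors $\log\varepsilon^{-1}$ and $\sqrt l$. For $\Psi=1$, we leave open whether an IIPM that solves one Newton system per step can attain the order $K^{3/2}r$ in place of the order $K^2r$ of [3, 4].
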